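# LINEAR AND HOMOGENEOUS ESTIMATION OF SEVERAL FUNCTIONALS, AND THE SMOOTHED OCTAGON

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A real linear functional on a convex balanced set can be estimated optimally from inaccurate linear data by a linear algorithm. We determine how far this extends to several functionals. For two functionals, with the error measured in an arbitrary norm, the largest ratio between the least errors of linear and of homogeneous algorithms equals the reciprocal of the least lattice packing density of a symmetric convex disc. By the recent solution of Reinhardt's problem, this number is $1.1081\ldots$ and the only extremal unit balls are the linear images of the smoothed octagon.

We also find all finite dimensional real norms for which linear algorithms never lose, both against homogeneous and against arbitrary algorithms. Against arbitrary algorithms, the largest ratio for two functionals is shown to lie between $1.155$ and $1.281$.

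## Section 1. Introduction

Let $K$ be a convex balanced subset of a real linear space $X$. Let $I:X\to Y$ and $N:X\to Z$ be linear maps into real normed spaces, with $Z$ finite dimensional. An unknown $x\in K$ is observed through a vector $y$ with $\|y-Ix\|\le\epsilon$, and $Nx$ is to be estimated. An algorithm is any map $A:Y\to Z$, and its error is

$$E(A)=\sup\{\|Nx-Ay\| : x\in K,\ \|y-Ix\|\le\epsilon\}.\tag{1.1}$$

We write $E$, $E_h$ and $E_1$ for the infimum of $E(A)$ over all algorithms, over the homogeneous ones ($A(ty)=tAy$ for all real $t$), and over the bounded linear ones. Thus $E\le E_h\le E_1$.

The middle quantity is the least error available to *any* algorithm that is not told the scale of the problem. Precisely, $E_h$ is the infimum of the $c$ for which some algorithm satisfies, for all $\rho>0$ at once,

$$\|Nx-Ay\|\le c\rho\qquad\text{whenever } x\in\rho K,\ \|y-Ix\|\le\rho\epsilon .\tag{1.2}$$

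Indeed, a homogeneous $A$ satisfies (1.2) with $c=E(A)$. Conversely, (1.2) is preserved if we keep the value of $A$ at one nonzero point of each line through $0$ and extend homogeneously. Homogeneous algorithms are studied by Krieg and Kritzer [11], who show that $E_h\le 2E$ for finitely many exact data.

Micchelli [13], extending Smolyak [18] and Bakhvalov [1], proved that $E=E_1$ when $Z=\mathbb R$, and remarked that the same follows for the supremum norm. It fails for general $Z$; see the survey [14]. The best general bound in terms of $Z$ known to us comes from embedding $Z$ in a space of bounded functions and projecting back (cf. [4], [6]):

$$E_1\le\lambda(Z)\,E,\tag{1.3}$$

where $\lambda(Z)$ is the projection constant. Here $\lambda(Z)\le\sqrt{\dim Z}$ by [10]. For planes $\lambda(Z)\le 4/3$ by the solution of Grünbaum's conjecture [3], and $\lambda(\ell_2^2)=4/\pi$ by [8].

Let $\kappa(Z)$ be the least constant such that

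$$E_1\le\kappa(Z)\,E_h\tag{1.4}$$

for all problems with values in $Z$. Our main result, Theorem 2.1, is that the maximum of $\kappa(Z)$ over normed planes is the reciprocal of the least lattice packing density of a symmetric convex disc, and that the two problems have the same extremal bodies.

Theorems 2.2 and 2.3 identify the finite dimensional spaces for which $E_1=E_h$ always holds and those for which $E_1=E$ always holds. Theorem 2.4 improves the bound $4/3$ on $E_1/E$ for planes; we do not determine the best constant for that ratio. The last example shows that in dimensions $d=4^m$ the bound $\sqrt d$ cannot be lowered by more than $3$.

## Section 2. The Loss of Linear Estimators

As in [13], all problems are assumed to satisfy the following conditions.

(2.1) $K$ is nonempty, convex and balanced, and either $\epsilon>0$, or $\epsilon=0$ and $\dim Y<\infty$.

(2.2) $E_1<\infty$.

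The errors depend only on the convex balanced set

$$W=\{(Nx,y): x\in K,\ \|y-Ix\|\le\epsilon\}\subset Z\times Y .$$

When $\epsilon=0$ we may replace $Y$ by the span of $IK$. So in all cases the projection of $W$ to $Y$ is absorbing. By symmetry, $(z,0)\in W$ implies $\|z\|\le E$.

### Two functionals

A *disc* is a compact convex subset of $\mathbb R^2$ with nonempty interior, symmetric about $0$. A *hexagon* is a disc which is a polygon with at most six sides. We write $|B|$ for the area of a disc $B$, $h_B$ for its support function, and $\delta(B)$ for the greatest density of a lattice packing of $B$. By Reinhardt [16] (see also [9, Chapter 2]),

$$\delta(B)=|B|\big/\min\{|H| : H\supset B \text{ a hexagon}\},\tag{2.3}$$

and $\delta$ attains a minimum $\delta_*<1$ over all discs.

**Theorem 2.1.** *If $Z$ is a normed plane with unit ball $B$, then*

$$\frac1{\delta(B)}\le\kappa(Z)\le\frac1{\delta_*}.$$

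*Moreover, $\kappa(Z)=1/\delta_*$ if and only if $\delta(B)=\delta_*$.*

The value of $\delta_*$ was conjectured in [16] and is established in a recent computer-assisted preprint of Xue [21], following work of Hales and Vajjha [9]. The *smoothed octagon* is a regular octagon with each corner rounded by the hyperbola that is tangent to the two adjacent sides and asymptotic to the next two.

**Theorem A** ([21, Theorem 1.1]). *We have $\delta_*=(8-4\sqrt2-\log2)/(2\sqrt2-1)$, and $\delta(B)=\delta_*$ exactly for the nonsingular linear images of the smoothed octagon.*

**Corollary 2.1.** *If $\dim Z=2$ then*

$$E_1\le\frac{2\sqrt2-1}{8-4\sqrt2-\log 2}\,E_h=1.1081\ldots\cdot E_h .$$

*This constant is best possible for $Z$ if and only if $B$ is a linear image of the smoothed octagon.*

We use Theorem A only to evaluate $\delta_*$ and to name the extremal discs. Without it, the smoothed octagon and Tammela's bound $\delta_*>0.8926$ [20] give $1.108<1/\delta_*<1.121$.

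The proof of Theorem 2.1 rests on three lemmas. The first says that linear estimators of several functionals can be made to respect one linear relation at no cost.

**Lemma 2.1.** *Let $A$ be homogeneous with $E(A)\le r$. Let $f_1,\dots,f_k\in Z^*$ have norm at most $1$, and suppose that their linear relations form a space of dimension at most one. Then there is a bounded linear $L:Y\to Z$ such that*

$$|f_i(z-Ly)|\le r\qquad\text{for all }(z,y)\in W \text{ and all } i .$$

*Proof.* Let $\sum a_if_i=0$ span the relations, with $a=0$ if there are none. Put

$$q_i(y)=\inf\{f_i(z)+\rho r : \rho>0,\ (z,y)\in\rho W\}.$$

By (1.2), $q_i(y)\ge f_i(Ay)$. Hence $q_i$ is finite and $q_i(0)=0$. It is sublinear because $W$ is convex. Also

$$\sum_i q_i(a_iy)\ge\sum_i a_if_i(Ay)=0 .$$

By the Hahn–Banach theorem, the zero functional on the subspace $\{(a_1y,\dots,a_ky)\}$ of $Y^k$ has a linear extension $\sum L_i(y_i)\le\sum q_i(y_i)$. Thus $\sum a_iL_i=0$ and $L_i\le q_i$.

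The last inequality and the symmetry of $W$ give $|f_i(z)-L_iy|\le r$ on $W$. Each $L_i$ is bounded, since either $\dim Y<\infty$ or $W$ contains $(0,y)$ for all small $y$. Finally, $(L_iy)_i$ lies in the range of the map $z\mapsto(f_i(z))_i$. Composing with a linear right inverse of this map gives $L$. ∎

Next let $V(B,M)$ be the mixed area, defined by $|B+M|=|B|+2V(B,M)+|M|$. We recall three facts from [17].

- $V(B,M)=\frac12\int h_B\,dS_M$, where $S_M$ is the length measure of $M$ on the circle of outer normals.
- Every finite positive even measure on the circle that is not concentrated on a pair $\pm n$ equals $S_M$ for some disc $M$.
- $V(B,M)^2\ge|B||M|$, with equality only for homothetic discs (Minkowski's inequality).

**Lemma 2.2.** *For any discs $B$ and $M$ there is a hexagon $P\supset B$ with*

$$V(P,M)\le V(B,M)+\frac14\Big(\frac1{\delta(B+M)}-1\Big)|B+M| .$$

*Proof.* Let $H$ be a hexagon of least area containing $B+M$; its sides touch $B+M$. Call the angles of its outer normals *nodes*. Consecutive nodes are less than $\pi$ apart. Let $P$ and $Q$ be the hexagons bounded by the supporting lines of $B$ and of $M$ with these normals.

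The functions $h_P$ and $h_Q$ interpolate $h_B$ and $h_M$ at the nodes, and have the form $a\cos\theta+b\sin\theta$ between consecutive nodes. Hence $P+Q=H$. Since $S_P$ is supported on the nodes, $V(P,M)=V(P,Q)$.

Area is given in terms of the support function by the quadratic form

$$\mathcal A(g)=\frac12\int_0^{2\pi}(g^2-g'^2)\,d\theta .$$

Write $h_B-h_M=g+w$ with $g=h_P-h_Q$, so that $w$ vanishes at the nodes. Between nodes $g''+g=0$, and integration by parts gives $\mathcal A(g+w)=\mathcal A(g)+\mathcal A(w)$. Wirtinger's inequality on intervals shorter than $\pi$ gives $\mathcal A(w)\le0$. Therefore

$$4V(P,Q)=|H|-\mathcal A(h_P-h_Q)\le|H|-\mathcal A(h_B-h_M)=|H|-|B+M|+4V(B,M).$$

Now apply (2.3) to $B+M$. ∎

The lower bound comes from the following problem. Let $\Gamma=\partial B$ and, for $z\in\mathbb R^2$, let $x_z(m)=\det(z,m)$, $m\in\Gamma$. Take

$$X=Y=C(\Gamma),\quad I=\text{identity},\quad \epsilon=1,\quad K=\{x_z : z\in\mathbb R^2\},\quad Nx_z=z,\tag{2.4}$$

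with $N$ extended linearly to $X$. For the circle, this is the recovery of $a\cos\theta+b\sin\theta$ from uniformly perturbed values.

**Lemma 2.3.** *Problem (2.4) has a homogeneous algorithm of error at most $4\delta(B)/|B|$, whereas $E_1\ge 4/|B|$.*

*Proof.* Call $m_1,m_2,m_3\in\Gamma$ a *triple* if $m_1+m_2+m_3=0$. These vectors are pairwise independent. Put $\Delta=|\det(m_1,m_2)|$.

We first recall the classical estimate

$$1/\Delta\le4\delta(B)/|B|.\tag{2.5}$$

Every nonzero point of the lattice $\Lambda$ generated by the triple has the form $am+bm'$ with integers $a\ge1$, $b\ge0$, where $m,m'$ are adjacent among the six vectors $\pm m_i$. Then $m-m'\in\Gamma$. If $\|f\|=f(m)=1$, it follows that $f(m')\ge0$ and $f(am+bm')\ge1$. So no nonzero point of $\Lambda$ is interior to $B$. Hence $B+2\Lambda$ is a packing, of density $|B|/(4\Delta)$, and (2.5) follows.

Next we show that for every odd $y\in C(\Gamma)$ there is a triple with

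$$y(m_1)+y(m_2)+y(m_3)=0.\tag{2.6}$$

This is a form of Pál's rotation argument [15]. Suppose first that $B$ is strictly convex, and fix $m_1$. On either side of the origin, the length in $Z$ of the chords parallel to $m_1$ decreases concavely from $2$ to $0$, so it equals $1$ exactly once. Thus there is exactly one triple with first member $m_1$ and $\det(m_1,m_2)>0$. By uniqueness and compactness it is a continuous odd function of $m_1$. The left side of (2.6) is then continuous and odd on $\Gamma$, and so has a zero. For general $B$, extend $y$ homogeneously to the plane, approximate $B$ by strictly convex discs, and take a limit of triples.

We now define the algorithm. Given data $y$, replace it by its odd part; this does not increase $\|y-x_z\|$. Choose a triple satisfying (2.6), the same one for all nonzero multiples of $y$. Let $Ay$ be the solution of

$$\det(Ay,m_i)=y(m_i),\qquad i=1,2,3 .$$

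These equations are consistent by (2.6), and $A$ is homogeneous.

Suppose $\|y-x_z\|\le1$ and put $w=Ay-z$. Then $|\det(w,m_i)|\le1$ for $i=1,2,3$. These inequalities describe the hexagon with vertices $\pm m_i/\Delta$. Hence $\|w\|\le1/\Delta$, and (2.5) gives the first assertion.

Now let $L$ be a bounded linear algorithm with error $r<\infty$. Since $K$ is a subspace, $Lx_z=z$ and $\|L\|\le r$. Write $Ly=\int_\Gamma y(m)\,n(m)\,d\mu(m)$, with $\mu$ a finite positive measure and $n$ a bounded $\mathbb R^2$-valued function. Taking the trace of $z\mapsto Lx_z$ gives

$$\int_\Gamma\det(n(m),m)\,d\mu(m)=2 .$$

Put $[w]=\max_{b\in B}|\det(b,w)|$. The bound $\|L\|\le r$ implies

$$\int_\Gamma|\det(n(m),w)|\,d\mu(m)\le r[w],\qquad w\in\mathbb R^2 .$$

Let $\gamma$ parametrize $\Gamma$ counterclockwise by arc length. Substitute $w=\gamma'(s)$ and integrate over $s$. On the right, $[\gamma']=\det(\gamma,\gamma')$ almost everywhere, and this has integral $2|B|$. On the left, $\oint|\det(n,\gamma')|\,ds$ is the total variation of $\det(n,\cdot)$ around $\Gamma$, which is $4[n]$. Since $[n(m)]\ge\det(n(m),m)$, we obtain $8\le2r|B|$. ∎

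*Proof of Theorem 2.1.* Lemma 2.3 gives $\kappa(Z)\ge1/\delta(B)$.

For the upper bound, let $\beta$ be the infimum of the $b$ such that

$$\lambda_1P_1+\dots+\lambda_kP_k\subset bB\tag{2.7}$$

for some hexagons $P_j\supset B$ and some $\lambda_j\ge0$ with sum $1$. Each $P_j$ is defined by inequalities $|f_i|\le1$, for at most three functionals of norm at most $1$ which span $Z^*$. For $r>E_h$, Lemma 2.1 gives bounded linear maps $L_j$ with $z-L_jy\in rP_j$ for all $(z,y)\in W$. By (2.7), the algorithm $\sum\lambda_jL_j$ has error at most $br$. Hence

$$\kappa(Z)\le\beta.\tag{2.8}$$

We may suppose that $\beta>1$. In the space of continuous functions on the circle, the convex hull of the functions $h_P/h_B$, with $P\supset B$ a hexagon, is disjoint from the open convex set $\{g:\max g<\beta\}$. Separating these sets gives a probability measure $\mu$ such that

$$\int (h_P/h_B)\,d\mu\ge\beta\qquad\text{for every hexagon } P\supset B .$$

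We may take $\mu$ even. It is not concentrated on a pair $\pm n$, because some $P$ has $h_P(n)=h_B(n)$. So there is a disc $M$ whose length measure is proportional to $\mu/h_B$, and we scale it so that $|M|=|B|$. Then $V(P,M)\ge\beta V(B,M)$ for all $P$. Lemma 2.2 and Minkowski's inequality yield

$$\beta-1\le\Big(\frac1{\delta(B+M)}-1\Big)\frac{|B|+V(B,M)}{2V(B,M)}\le\frac1{\delta_*}-1.\tag{2.9}$$

This proves the upper bound.

If $\kappa(Z)=1/\delta_*$, then equality holds throughout (2.9). So $V(B,M)=|B|$, which forces $M=B$, and $\delta(B)=\delta(B+M)=\delta_*$. The converse follows from the lower bound. ∎

**Remark 2.1.** Finitely many data suffice to approach the lower bound. Observe $y$ in (2.4) only at the vertices of a symmetric polygon $B'$ inscribed in $B$. Interpolate linearly along $\partial B'$ and apply the algorithm of Lemma 2.3 for $B'$. Its error is at most $4\delta(B')/|B'|$, while linear algorithms still have error at least $4/|B|$. Now let $B'\to B$.

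Theorem 2.1 has a consequence for projections. For $Z\subset Y$, let $\lambda(Z,Y)$ be the infimum of the norms of the linear projections of $Y$ onto $Z$. Lindenstrauss [12] showed that, for a subspace of a Banach space, norm one projections from all its one-dimensional extensions need not yield one from the whole space. For planes we obtain the exact size of the gap.

**Corollary 2.2.** *If $Z$ is a two-dimensional subspace of a real normed space $Y$, then*

$$\lambda(Z,Y)\le\frac1{\delta_*}\,\sup_{y\in Y}\lambda(Z,Z+\mathbb Ry).$$

*Equality can occur with the supremum equal to $1$.*

*Proof.* Take $X=Y$, $K=Z$ and $\epsilon=1$, with $I$ and $N|_Z$ the identity maps. Then $E_1=\lambda(Z,Y)$. Choosing a projection from each space $Z+\mathbb Ry$ and applying it to $y$ gives a homogeneous algorithm. So $E_h$ is at most the supremum, and Theorem 2.1 gives the inequality.

For equality, take (2.4) with $\delta(B)=\delta_*$. Let $A$ be the algorithm of Lemma 2.3 and put $r=4\delta_*/|B|$. Renorm $C(\Gamma)$ by the convex hull of its unit ball and the set $D=\{x_z:\|z\|\le r\}$. Since $\|z\|\le r\|x_z\|_\infty$, the new unit ball of $K$ is $D$.

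By (1.2), $\|z+tAy\|\le r\|x_z+ty\|_\infty$. So for $y\notin K$ the projection $x_z+ty\mapsto x_{z+tAy}$ has new norm $1$. By Lemma 2.3, every projection of $C(\Gamma)$ onto $K$ has new norm at least $4/(r|B|)=1/\delta_*$. ∎

### Characterization of the norms with no loss

**Theorem 2.2.** *A nonzero finite dimensional space $Z$ has $\kappa(Z)=1$ if and only if it is isometric to an $\ell_\infty$-sum $H_1\oplus\dots\oplus H_p$, where each $H_j$ is a hyperplane of some $\ell_\infty^{n_j}$.*

The proof uses a test problem attached to $Z$. Let $\mathcal F$ be the set of extreme points of the unit ball of $Z^*$. A *circuit* is a minimal linearly dependent subset of $\mathcal F$; for instance $\{f,-f\}$ is one. For a circuit $C$ put $J_Cz=(f(z))_{f\in C}$, with the maximum norm.

Let $Y$ be the $\ell_\infty$-sum of the spaces $J_CZ$ over all circuits. The map $Jz=(J_Cz)_C$ is an isometry of $Z$ into $Y$. Take

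$$X=Y,\quad I=\text{identity},\quad\epsilon=1,\quad K=JZ,\quad NJz=z .\tag{2.10}$$

A bounded linear $L$ has finite error only if $LJ$ is the identity, and its error is then $\|L\|$.

**Lemma 2.4.** *Problem (2.10) has $E_h\le1$.*

*Proof.* Fix $y$ and put $q(f)=\inf_z\,(f(z)+\|y-Jz\|)$. We seek $\zeta\in Z$ with

$$f(\zeta)\le q(f)\qquad\text{for all } f\in\mathcal F .$$

The inequalities belonging to one circuit $C$ are solved by any $\zeta$ with $J_C\zeta=y_C$. In particular $q$ is finite.

Suppose the whole system has no solution. The inequalities for a basis in $\mathcal F$ and its negatives define a compact set, so some finite subsystem has no solution. By Farkas' lemma there is a relation $\sum a_ff=0$ with $a_f\ge0$ and $\sum a_fq(f)<0$. A nonnegative relation is a sum of nonnegative relations supported on circuits. So the inequalities of some circuit have no solution, a contradiction.

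A solution satisfies $\|\zeta-z\|\le\|y-Jz\|$ for all $z$. Choose one nonzero $y$ on each line through $0$ and set $A(ty)=t\zeta$. ∎

*Proof of Theorem 2.2.* The coordinate functionals of a hyperplane satisfy just one relation. Applying Lemma 2.1 to each summand therefore proves sufficiency.

For necessity, consider the equivalence relation on $\mathcal F$ generated by membership in a common circuit. Then $Z^*$ is the direct sum of the spans of the classes, since otherwise a union of bases chosen from the classes would contain a circuit meeting two of them.

Suppose that every class whose span has dimension $k$ contains at most $k+1$ pairs $\pm f$. Since $\|z\|=\sup_{f\in\mathcal F}|f(z)|$, the space $Z$ is then an $\ell_\infty$-sum of spaces of dimension $k$ embedded in $\ell_\infty^{k+1}$, as required.

It remains to obtain a contradiction when $\kappa(Z)=1$ and a class with $k$-dimensional span contains $g_1,\dots,g_{k+2}$, distinct up to sign. Choose $\eta>0$ smaller than all the numbers $\frac12\|g_i\pm g_j\|$, $i\ne j$, and smaller than the distance of each $g_i$ from the span of the other classes.

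A circuit in our class has at most $k+1$ elements. Hence we can partition all circuits into sets $S_1,\dots,S_{k+2}$ so that

$$\|g_i\pm f\|\ge\eta\qquad\text{whenever } f\in C\in S_i .\tag{2.11}$$

Let $\Pi_i$ be the coordinate projection of $Y$ belonging to $S_i$.

By Lemma 2.4, $E_1\le1$ in (2.10). Weak* compactness gives a linear $L:Y\to Z$ with $\|L\|=1$ and $LJ$ the identity. For $f\in\mathcal F$ put $\lambda_i(f)=\|fL\Pi_i\|$. Because $Y$ is an $\ell_\infty$-sum, $\sum_i\lambda_i(f)=\|fL\|=1$. Now $f=\sum_i fL\Pi_iJ$, the $i$-th term has norm at most $\lambda_i(f)$, and $f$ is extreme. Therefore

$$fL\Pi_iJ=\lambda_i(f)\,f .$$

A circuit carries only one relation up to a factor, and all its coefficients are nonzero. Applying the linear map $f\mapsto fL\Pi_iJ$ to that relation shows that $\lambda_i$ is constant on each circuit, and hence on each class.

Choose $i$ so that $\lambda_i>0$ on our class. Then

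$$\lambda_i|g_i(z)|=|g_iL\Pi_iJz|\le\lambda_i\|\Pi_iJz\|=\lambda_i\sup\{|f(z)|: f\in C\in S_i\}.$$

So $g_i$ is in the closed convex hull of the functionals $\pm f$ with $f\in C\in S_i$. Being extreme in the dual ball, it is in their closure. This contradicts (2.11). ∎

When arbitrary algorithms compete, only the supremum norm survives. This is a converse, in finite dimensions, to Remark 2.1 of [13].

**Theorem 2.3.** *Let $\dim Z=d<\infty$. Then $E_1=E$ for all problems with values in $Z$ if and only if $Z$ is isometric to $\ell_\infty^d$. For every other $Z$ there is a problem with $Y=\mathbb R$, $\epsilon=0$ and $E<E_1$.*

*Proof.* Sufficiency follows by applying [13] to each coordinate.

Suppose that the unit ball is not a parallelepiped. By a theorem of Sz.-Nagy [19], there are finitely many unit balls which meet pairwise but have no common point. After contracting their centres slightly, we may assume that the mutual distances are less than $2$. Take a minimal such family, with centres $q,c_1,\dots,c_m$.

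The intersection $P$ of the unit balls about the $c_i$ is nonempty, and $D=\operatorname{dist}(q,P)>1$. Let $p$ be a point of $P$ nearest to $q$. Choose $s>0$ with $\alpha=sD<1$, and move the origin to $p+s(q-p)$. Then

$$\|p\|=\operatorname{dist}(0,P)=\alpha,\qquad \rho:=\max_i\|c_i\|\le1+s<1+\alpha .$$

Hence, for $t<\alpha$ close enough to $\alpha$,

$$\alpha+\rho\,\frac{1-t}{1+t}\le1 .\tag{2.12}$$

Let $X=Z\times\mathbb R$, let $N$ and $I$ be the coordinate maps, and let $K$ be the convex hull of the points $\pm(0,1)$ and $\pm(c_i,t)$. The section of $K$ at level $t$ is the convex hull of $0$, the $c_i$, and the points $-\frac{1-t}{1+t}c_i$. By (2.12) it lies within distance $1$ of $p$.

Put $A(\pm t)=\pm p$ and $A(\pm1)=0$, and let $A$ be affine between consecutive levels. The part of $K$ between two consecutive levels is the convex hull of its end sections. Therefore $E(A)\le1$.

On the other hand, if $y\mapsto yv$ had error at most $1$, we would have $\|v\|\le1$ and $tv\in P$. This is impossible because $t<\alpha$. The infimum over $v$ is attained, so $E_1>1$. ∎

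### Arbitrary algorithms for two functionals

Let $u=0.5436\ldots$ be the real root of $u+u^2+u^3=1$, and put

$$\tau=\frac1{1-u^2+u^3}=1.1559\ldots$$

**Theorem 2.4.** *If $\dim Z=2$ then $E_h\le\tau E$. Equality holds for a suitable plane and a problem with $Y=\mathbb R$, $\epsilon=0$. Consequently, the supremum of $E_1/E$ over all planes and all problems with $E>0$ lies between $\tau$ and $\tau/\delta_*$.*

By Theorem A, $\tau/\delta_*<1.281$. Tammela's bound alone gives $1.296$.

*Proof.* For $\mathbf t=(t_1,t_2,t_3)$ with $1=t_1\ge t_2\ge t_3=\theta>0$, put

$$T=\sum t_i,\qquad H=\sum\frac1{t_i},\qquad \sigma=\frac{2(1-\theta)}{TH-1}.$$

With $\xi=\sqrt\theta$, the Cauchy–Schwarz inequality gives $TH\ge(\xi+1+1/\xi)^2$, with equality when $t_2=\xi$. Thus

$$\sigma\le\frac{2\xi^2(1-\xi)}{(1+\xi)(1+\xi^2)}.$$

On $(0,1)$ the logarithmic derivative of the right side is $\frac2{\xi(1+\xi^2)}-\frac2{1-\xi^2}$, which vanishes only at $u$. Hence $\sigma\le u^2(1-u)$. That is, $1/(1-\sigma)\le\tau$, with equality for $\mathbf t=(1,u,u^2)$.

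Now let $E(A)=r<\infty$. Fix a line through $0$ in $Y$ and identify it with $\mathbb R$. It suffices to find $v$ with $\|z-tv\|\le\tau r$ for all $(z,t)\in W$ with $t>0$. By Helly's theorem we need only treat three points $(z_i,t_i)$. After rescaling the line we may assume that $\mathbf t$ is as above.

By the duality formula for the distance to a subspace, there are $g_i\in Z^*$ with

$$\sum\|g_i\|\le1,\qquad\sum t_ig_i=0,\qquad\sum g_i(z_i)=\min_v\max_i\|z_i-t_iv\|=:r' .$$

Put $Sx=\sum x_jz_j$, and call $\mathbf t\cdot x$ the *level* of $x\in\mathbb R^3$. If $\|x\|_1\le1$ then $(Sx,\mathbf t\cdot x)\in W$. With $e_i$ the coordinate vectors, define

$$a_j=\frac\sigma2\Big(H-\frac1{t_j}\Big)\ge0,\qquad p_i=(1-\sigma)e_i-t_ia .$$

Then $\sum a_j=\sigma H$ and $1-\sigma-\mathbf t\cdot a=\theta$. So $p_i$ has level $t_i\theta$, its $i$-th coordinate is positive, and

$$\|p_i\|_1=1-\sigma-2t_ia_i+t_i\sigma H=1 .$$

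Thus $p_i$ lies on a segment of the unit ball of $\ell_1^3$ that joins $e_i$, of level $t_i\ge\theta$, to a point of negative level. If $w_i$ and $b_i$ are the points of this segment at levels $\theta$ and $0$, then $p_i=t_iw_i+(1-t_i)b_i$. Since $\|Sw_i-A\theta\|\le r$ and $\|Sb_i\|\le r$, we obtain

$$(1-\sigma)r'=\sum g_i(Sp_i-t_iA\theta)\le r .$$

This proves $E_h\le\tau E$.

For equality take $\mathbf t=(1,u,u^2)$, let $K$ be the unit ball of $\ell_1^3$, and let $Ix=\mathbf t\cdot x$. Put

$$\omega_i=T-t_i,\qquad\psi_i(x)=2x_i-\sum_jx_j,\qquad (h_1,h_2,h_3)=(1+2\theta/\omega_1,\,1,\,1).$$

Let $Z=\{z\in\mathbb R^3:\sum\omega_iz_i=0\}$, with norm $\max|z_i|/h_i$. Since $\sum\omega_i=2T$ and $\sum\omega_i\psi_i=-2I$, the formula $(Nx)_i=\psi_i(x)+Ix/T$ defines a map into $Z$.

For $|y|\le1$ let $M_i(y)$ be the maximum of $(Nx)_i$ over $x\in K$ with $Ix=y$. To show $E\le1$ we need $\zeta\in Z$ with

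$$M_i(y)-h_i\le\zeta_i\le h_i-M_i(-y),\qquad i=1,2,3 .$$

These intervals are nonempty because $M_i(y)\le1+y/T$. So it is enough to check that

$$\sum\omega_iM_i(y)\le\sum\omega_ih_i=2T+2\theta\qquad\text{for all } |y|\le1 .$$

The bound just used shows that the left side is at most $2T+2y$, which settles $y\le\theta$. For $y>\theta$, note that $(1-\theta)\psi_3+2I\le1+\theta$ at the vertices of $K$, and hence on $K$. This improves the bound on $M_3(y)$ by at least $2(y-\theta)$, which suffices because $\omega_3\ge1$.

Finally, if $y\mapsto yv$ has error $r$, testing it at $e_i$ gives $rh_i\ge1+t_i/T-t_iv_i$. Multiplying by $\omega_i/t_i$ and summing, we get

$$r\,(TH-3+2\theta)\ge TH-1 ,$$

that is, $r\ge1/(1-\sigma)=\tau$. On $Y=\mathbb R$ homogeneous algorithms are linear, so $E_1=E_h=\tau E$. The last assertion now follows from Theorem 2.1. ∎

### Examples

**Example 2.1.** For the Euclidean plane,

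$$\kappa(\ell_2^2)=\frac{2\sqrt3}{\pi}=1.1026\ldots$$

Indeed, $\delta(B)=\pi/(2\sqrt3)$. The averages of equally spaced rotations of a circumscribed regular hexagon converge to the circle of the same perimeter $4\sqrt3$, so (2.8) gives the matching upper bound.

In this case the two bounds of Lemma 2.3 are classical numbers: Jung's constant $2/\sqrt3$ and the projection constant $4/\pi$ of [8]. For the role of Jung's constant in reconstruction from perturbed linear queries, see [5].

**Example 2.2.** Every plane with a hexagonal unit ball is a hyperplane of $\ell_\infty^3$, and $\ell_1^3$ is a hyperplane of $\ell_\infty^4$. So all these spaces have $\kappa=1$. In particular the regular hexagon, which has the largest projection constant among planes, causes no loss in (1.4). By Theorem 2.3 it does cause a loss against arbitrary algorithms.

**Example 2.3.** For $d=4^m$, $m\ge2$, there is a $d$-dimensional $Z$ with

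$$\kappa(Z)\ge\sqrt d-3 ,$$

while (1.3) gives $\kappa(Z)\le\sqrt d$ for all such $Z$. We use tight frames with small inner products, as is customary for projection constants (cf. [7]).

By [2], $\mathbb R^d$ has $d/2+1$ orthonormal bases such that $|\langle v,w\rangle|=d^{-1/2}$ for vectors from different bases. Let $U$ be their union, $n=|U|$, and $\|z\|=\max_{v\in U}|\langle z,v\rangle|$. Then $\mathcal F=\pm U$ and $\frac dn\sum_{v\in U}\langle z,v\rangle v=z$.

Consider problem (2.10). For a circuit $C$ let $U_C=U\cap(C\cup-C)$, which has at most $d+1$ elements, and put

$$G_Cz=\frac dn\sum_{v\in U_C}\langle z,v\rangle v .$$

Then $\|J_CG_Cz\|\le\vartheta\|J_Cz\|$, where $\vartheta=\frac dn(1+\sqrt d)<1$. If $G_Cz=z$, this forces $J_Cz=0$ and so $z=0$. Thus $1-G_C$ is invertible.

For $v\in U$ define $y^v\in Y$ by $y^v_C=J_C(1-G_C)^{-1}v$ if $v\notin U_C$, and $y^v_C=0$ otherwise. Then

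$$\|y^v\|\le\frac{d^{-1/2}}{1-\vartheta},\qquad \frac dn\sum_{v\in U}\langle z,v\rangle\,y^v=Jz .$$

If $LJ$ is the identity, apply $L$ to the second formula and take the trace:

$$d=\frac dn\sum_{v\in U}\langle Ly^v,v\rangle\le d\,\|L\|\,\frac{d^{-1/2}}{1-\vartheta}.$$

Hence

$$E_1\ge\sqrt d\,(1-\vartheta)=\sqrt d-\frac{2d+2\sqrt d}{d+2}\ge\sqrt d-3,$$

whereas $E\le E_h\le1$ by Lemma 2.4.
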